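\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{booktabs,tabularx,amssymb,mathtools,amsthm,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Sharp Complexity of Practical Muon\\ without Cross-Layer Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muon updates all layers at once, and its convergence theory assumes that the gradient is Lipschitz under such joint moves. We remove this assumption. Suppose that the loss is bounded below and that each layer's gradient is Lipschitz in that layer alone, with a constant $\lambda$. The interaction between layers is left unrestricted. For $L\ge2$ layers, initial gap $D$ and layer-wise variance $\sigma^2$, we prove that optimally tuned Muon, with finitely many Newton--Schulz steps and Nesterov momentum, reaches average stationarity $\epsilon$ in
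\[
\Theta\!\left(\frac{L^2\lambda D}{\epsilon^2}\Bigl(1+\frac{L^2\sigma^2}{\epsilon^2}\Bigr)\log\frac{L^2\lambda D}{\epsilon^2}\right)
\]
iterations, with no dependence on matrix sizes. The lower bound covers all constant layer-wise learning rates and momentum coefficients, and the logarithm is the entire gap to the best first-order method. The upper bound extends to layer-specific and loss-dependent curvature. For nonnegative sample losses that are smooth in each layer, evaluating the Nesterov difference on a common sample gives $\widetilde{\mathcal O}(\epsilon^{-3})$. Finally, the descent inequality from which Muon is usually derived is not sufficient, even when it holds jointly: under that hypothesis alone, no tuning gives a vanishing guarantee.
\end{abstract}

\section{Introduction}
Muon moves every parameter matrix of a network in the same iteration. Each matrix receives its own momentum, Nesterov correction and Newton--Schulz steps \citep{Jordan2024}. The update is usually derived by bounding the loss from above by a quadratic in the perturbation of a matrix and minimizing that bound \citep{Bernstein2024}. Convergence theorems add two hypotheses to this picture. The bound is required to be \emph{joint}, so that it survives when all layers move together. It is also required to be \emph{two-sided}, so that the gradient is Lipschitz.

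We determine which of these hypotheses Muon needs. The first can be removed, at the cost of exactly one logarithm. The second cannot be dropped. In particular, bounds on the diagonal blocks of the Hessian suffice to control the curvature seen by the algorithm, although the off-diagonal blocks may be unbounded.

Earlier analyses control the interaction between layers by assumption. \citet{Pethick2025} use smoothness in a norm on the whole parameter space. \citet{Riabinin2025} bound the change in the gradient of layer $l$ by the displacement of layer $l$, for arbitrary pairs of points. As a global condition this forces the loss to be separable, since a layer that does not move must keep its gradient. \citet{Gruntkowska2025} assume smoothness for each set of layers that may move together. The recent tight bounds of \citet{ZhangLin2026}, \citet{Hubler2026} and \citet{Tao2026} concern a matrix variable, with smoothness imposed on the whole gradient.

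The closest work is that of \citet{Peng2026}, whose algorithm and stationarity measure we adopt. They prove a dimension-independent $\mathcal O(T^{-1/4})$ rate on coupled losses under joint generalized smoothness. They also state that a condition on one-block changes would not support their descent and drift estimates; see also \citet[Appendix~F.5.2]{Mishra2026}. One-block conditions are standard for methods that move a single random block \citep{Nesterov2012,DangLan2015}. For convex functions they imply joint smoothness \citep{Nesterov2012}, but for nonconvex functions that implication is false. Table~\ref{tab:comparison} summarizes the comparison.

\begin{table}[H]
\centering
\caption{Curvature hypotheses and stochastic gradient complexity, showing only the dependence on $\epsilon$. Norms and stationarity measures vary between the cited works.}
\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.2}
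\begin{tabularx}{\textwidth}{@{}ll>{\raggedright\arraybackslash}Xl@{}}
\toprule
\textbf{Work}&\textbf{Update}&\textbf{Curvature hypothesis}&\textbf{Complexity}\\
\midrule
\citet{Riabinin2025}&All layers, exact oracle&Two-sided; implies separability&$\widetilde{\mathcal O}(\epsilon^{-4})$\\
\citet{Peng2026}&Practical Muon&Two-sided, joint&$\mathcal O(\epsilon^{-4})$\\
\citet{DangLan2015}&One random block&Single-block&$\mathcal O(\epsilon^{-4})$\\
\midrule
\textbf{Theorem~\ref{thm:sharp}}&Practical Muon&Two-sided, \textbf{single-layer}&$\Theta(\epsilon^{-4}\log\frac1\epsilon)$\\
\textbf{Theorem~\ref{thm:vr}}&Same-sample correction&Two-sided, \textbf{single-layer}, for each nonnegative sample loss&$\widetilde{\mathcal O}(\epsilon^{-3})$\\
\textbf{Theorem~\ref{thm:onesided}}&Practical Muon&\textbf{One-sided}, joint&Infinite\\
\bottomrule
\end{tabularx}
\end{table}

The difficulty is that momentum averages gradients taken before the other layers moved, and a single-layer hypothesis says nothing explicit about those moves. We compare the interaction of two layers across scales. At a large scale it is limited because the loss is bounded below. Each halving of the scale changes it by at most a multiple of the single-layer constants. It therefore grows only logarithmically.

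Comparing difference quotients across scales is classical in the theory of separately smooth functions going back to S.~N.~Bernstein, and so is the example $xx'\log(x^2+x'^2)$; see \citet{Zygmund1945} and \citet{Krantz1983} for background. The version needed here has no global upper bound on the function, and its constant depends on neither the dimensions nor the number of layers. We combine it with the descent--tracking method of \citet{CutkoskyMehta2020}, in the form used by \citet{Peng2026}. For the matching lower bound we construct noise under which no momentum setting can hold the iterates in a narrow well.

Section~\ref{sec:prelim} states the setting, Section~\ref{sec:main} gives the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices.

\section{Preliminary}
\label{sec:prelim}
The objective is a differentiable function $F(X)=\E_\xi f(X;\xi)$ on $\cS=\cS_1\times\dots\times\cS_L$, where each layer $\cS_l$ is a space of real matrices of arbitrary shape. We regard $\cS_l$ as a subspace of $\cS$. We write $\nabla_l$ for the gradient in layer $l$ and $\|\cdot\|$ for the Frobenius norm. Logarithms are natural.

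A fixed number $J$ of Newton--Schulz steps composes to an odd polynomial $\phi_J$. For $N=U\operatorname{diag}(s_i)V^\top\ne0$, the routine returns
\[
\mathrm{NS}(N)=U\operatorname{diag}\bigl(\phi_J(s_i/\|N\|)\bigr)V^\top,
\]
and $\mathrm{NS}(0)=0$. Throughout we assume that
\[
\ell_J:=\inf_{0<s\le1}\frac{\phi_J(s)}s>0,
\qquad\text{and we set}\qquad
u_J:=\sup_{0<s\le1}\frac{\phi_J(s)}s,\qquad \kappa:=\frac{u_J}{\ell_J}.
\]

\begin{algorithm}[H]
\caption{Practical Muon with layer-wise learning rates}
\label{alg:muon}
\begin{algorithmic}[1]
\Require $X_1\in\cS$, rates $\gamma_1,\dots,\gamma_L>0$, coefficients $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$, horizon $T$.
\State $M_0\gets0$
\For{$t=1$ to $T$}
\State $G_t\gets\nabla f(X_t;\xi_t)$
\State $M_t\gets\beta_1M_{t-1}+(1-\beta_1)G_t$
\State $N_t\gets\beta_2M_t+(1-\beta_2)G_t$
\State $X_{t+1}^{(l)}\gets X_t^{(l)}-\gamma_l\,\mathrm{NS}(N_t^{(l)})$ for all $l$ simultaneously
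\EndFor
\end{algorithmic}
\end{algorithm}

Heavy-ball momentum is the case $\beta_2=1$, and the standard Nesterov rule is $\beta_2=\beta_1$.

\begin{proposition}[Alignment and energy; \citealp{Peng2026}]
\label{prop:ns}
For every $N$,
\[
\langle N,\mathrm{NS}(N)\rangle\ge\ell_J\|N\|,\qquad\|\mathrm{NS}(N)\|\le u_J.
\]
For $J$ steps of the quintic $3.4445s-4.775s^3+2.0315s^5$, one has $\ell_J\ge17/25$ and $u_J=3.4445^J$.
\end{proposition}

\begin{assumption}[Lower Boundedness]
\label{as:lower}
There are $F^*\in\R$ and $D>0$ such that $F\ge F^*$ on $\cS$ and $F(X_1)-F^*\le D$. We write
\[
H(X)=1+\frac{F(X)-F^*}{D}.
\]
\end{assumption}

\begin{assumption}[Single-Layer Smoothness]
\label{as:single}
There are $\lambda_1,\dots,\lambda_L>0$ such that, for every $X$ and $l$,
\[
\limsup_{V\to0,\ V\in\cS_l}\frac{\|\nabla_lF(X+V)-\nabla_lF(X)\|}{\|V\|}\le\lambda_lH(X).
\]
\end{assumption}

\begin{assumption}[Layer-wise Variance]
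\label{as:noise}
The samples $\xi_t$ are independent copies of $\xi$. For every $X$ and $l$, we have $\E\nabla_lf(X;\xi)=\nabla_lF(X)$ and $\E\|\nabla_lf(X;\xi)-\nabla_lF(X)\|^2\le\sigma_l^2$.
\end{assumption}

\paragraph{Scope of the assumptions.}
Assumption~\ref{as:single} moves one layer and looks only at the gradient of that same layer. Its basic instance is
\begin{equation}
\label{eq:plain}
\|\nabla_lF(X+V)-\nabla_lF(X)\|\le\lambda_l\|V\|\qquad(X\in\cS,\ V\in\cS_l).
\end{equation}
The factor $H$ lets curvature grow with the loss, as in the joint condition of \citet{Alimisis2025}.

It also covers gradient-dependent curvature. Suppose that \eqref{eq:plain} holds with $\lambda_l$ replaced by $\mathcal L_0+\mathcal L_1\|\nabla F(X)\|^q$, where $q\in[0,1]$. This is the single-layer part of the hypothesis of \citet{Peng2026}. Put $\hat{\mathcal L}=\mathcal L_0+(1-q)\mathcal L_1$ and $\Delta=F(X)-F^*$. The coefficient is at most $K=\hat{\mathcal L}+q\mathcal L_1\|\nabla F(X)\|$. A gradient step in layer $l$ alone gives $\|\nabla_lF(X)\|^2\le2K\Delta$. Hence
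\[
K\le\hat{\mathcal L}+q\mathcal L_1\sqrt{2LK\Delta}\le\hat{\mathcal L}+K/2+Lq^2\mathcal L_1^2\Delta,
\]
and Assumption~\ref{as:single} holds with $\lambda_l=2\hat{\mathcal L}+2Lq^2\mathcal L_1^2D$. In the same way, the coefficient $L_l^0+L_l^1\|\nabla_lF(X)\|$ of \citet{Riabinin2025}, imposed only on single-layer moves, gives $\lambda_l=2L_l^0+2(L_l^1)^2D$.

\section{Main Results}
\label{sec:main}
We measure joint moves and gradient changes by
\[
d(X,Y)=\sum_{l=1}^L\sqrt{\lambda_l/D}\,\|X^{(l)}-Y^{(l)}\|,\qquad\omega(s)=s\log(e/s).
\]
The function $\omega$ increases from $0$ to $1$ on $[0,1]$.

\subsection{From single-layer to cross-layer regularity}

\begin{theorem}[Cross-layer regularity]
\label{thm:cross}
Suppose that $F\ge F^*$ and that Assumption~\ref{as:single} holds for some $D>0$. If $d(X,Y)\le1$, then for every $l$,
\begin{equation}
\label{eq:cross}
\|\nabla_lF(Y)-\nabla_lF(X)\|\le51\sqrt{\lambda_lD}\;H(X)\;\omega\bigl(d(X,Y)\bigr).
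\end{equation}
The same statement holds for an arbitrary norm on each layer, with gradients measured in the dual norms.
\end{theorem}

Thus, at bounded loss, layers $l$ and $k$ interact with strength $\mathcal O(\sqrt{\lambda_l\lambda_k}\log(e/d))$ at scale $d$. Apart from the logarithm, this is the Cauchy--Schwarz bound for a positive semidefinite Hessian. Lower boundedness takes the place of convexity.

\subsection{Convergence and sharp complexity of practical Muon}

\begin{theorem}[Convergence without cross-layer smoothness]
\label{thm:upper}
Suppose Assumptions~\ref{as:lower}--\ref{as:noise} hold, and run Algorithm~\ref{alg:muon}. Define
\[
\delta=1-\beta_1,\qquad v=\sqrt\delta+1-\beta_1\beta_2,\qquad
\rho=u_J\sum_{l}\gamma_l\sqrt{\lambda_l/D},\qquad z=\frac{2\rho}\delta .
\]
If $z\le1$ and $255\,T\delta\,z\,\omega(z)\le1$, then
\begin{equation}
\label{eq:upper}
\ell_J\sum_{t=1}^T\sum_{l=1}^L\gamma_l\,\E\|\nabla_lF(X_t)\|\le\mathcal B:=7D+4u_JTv\sum_{l=1}^L\gamma_l\sigma_l .
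\end{equation}
Moreover, $\E\max_{t\le T+1}(F(X_t)-F^*)\le\mathcal B$.
\end{theorem}

\begin{corollary}[Dimension-independent rate]
\label{cor:rate}
Suppose Assumptions~\ref{as:lower}--\ref{as:noise} hold. Fix weights $\theta_l>0$ and put $A=\sum_l\theta_l\sqrt{\lambda_l}$ and $S=\sum_l\theta_l\sigma_l$. For any real $n\in[1,T]$, choose
\begin{equation}
\label{eq:schedule}
\delta=\frac nT,\qquad1-\beta_2\le\sqrt\delta,\qquad
\gamma_l=\frac{\theta_l\,\delta\sqrt D}{70\,u_JA\sqrt{n\log(en)}}.
\end{equation}
Then
\begin{equation}
\label{eq:rate}
\frac1T\sum_{t=1}^T\sum_{l=1}^L\theta_l\,\E\|\nabla_lF(X_t)\|
\le\kappa\left(490A\sqrt{\frac{D\log(en)}n}+12S\sqrt{\frac nT}\right).
\end{equation}
Taking $n=\sqrt{T\log(eT)}$ gives the rate $\mathcal O((\log T/T)^{1/4})$. For $0<\epsilon\le A\sqrt D$, a suitable $n$ makes \eqref{eq:rate} at most $\epsilon$ whenever
\begin{equation}
\label{eq:complexity}
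T\ge C\,\frac{\kappa^2A^2D}{\epsilon^2}\Bigl(1+\frac{\kappa^2S^2}{\epsilon^2}\Bigr)\log\Bigl(e+\frac{\kappa^2A^2D}{\epsilon^2}\Bigr),
\end{equation}
where $C$ is a universal constant.
\end{corollary}

The schedule \eqref{eq:schedule} admits both heavy-ball momentum and the standard Nesterov rule. We next show that no other tuning improves its order.

Fix the layer shapes. Let $\mathcal C(\lambda,\sigma,D)$ be the class of instances $(f,X_1)$ that satisfy Assumption~\ref{as:lower}, condition \eqref{eq:plain} with all $\lambda_l=\lambda$, and Assumption~\ref{as:noise} with all $\sigma_l=\sigma$. Let $T_\epsilon$ be the smallest $T$ for which some choice of $(\gamma_1,\dots,\gamma_L,\beta_1,\beta_2)$ guarantees
\[
\frac1T\sum_{t=1}^T\sum_{l=1}^L\E\|\nabla_lF(X_t)\|\le\epsilon
\]
on every instance of the class. The choice may depend on $T$, $\epsilon$ and all parameters of the class.

\begin{theorem}[Sharp complexity]
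\label{thm:sharp}
Let $L\ge2$, $\sigma\ge0$ and $0<\epsilon\le L\sqrt{\lambda D}/3000$. For all layer shapes,
\[
T_\epsilon=\Theta\!\left(\frac{L^2\lambda D}{\epsilon^2}\Bigl(1+\frac{L^2\sigma^2}{\epsilon^2}\Bigr)\log\frac{L^2\lambda D}{\epsilon^2}\right).
\]
The constant in the lower bound is universal. The constant in the upper bound depends only on $\kappa$.
\end{theorem}

The logarithm multiplies both the deterministic and the stochastic term, and its argument does not contain $\sigma$. The reason is that the relevant scale in \eqref{eq:cross} is the distance covered during one momentum window of $1/\delta$ steps.

\subsection{A faster rate from a same-sample correction}
The input to the Newton--Schulz routine obeys
\[
N_t=\beta_1N_{t-1}+\delta G_t+\beta_1(1-\beta_2)(G_t-G_{t-1})\qquad(t\ge2).
\]
Setting $\beta_2=0$ and evaluating both gradients on $\xi_t$ gives the estimator of \citet{CutkoskyOrabona2019}:
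\begin{equation}
\label{eq:vr}
N_1=G_1,\qquad N_t=G_t+\beta_1\bigl(N_{t-1}-\nabla f(X_{t-1};\xi_t)\bigr).
\end{equation}
Its usual analysis requires every layer's sample gradient to be Lipschitz in all layers. Theorem~\ref{thm:cross}, applied to each sample loss, makes that requirement unnecessary.

\begin{theorem}[Variance reduction without cross-layer smoothness]
\label{thm:vr}
Suppose that every $f(\cdot;\xi)$ is nonnegative, differentiable and satisfies \eqref{eq:plain}. Suppose Assumption~\ref{as:lower} holds with $F^*=0$ and that Assumption~\ref{as:noise} holds. Use \eqref{eq:vr} in Algorithm~\ref{alg:muon}, with $A,S$ as in Corollary~\ref{cor:rate} and
\[
\delta=T^{-2/3},\qquad n=2T^{4/3},\qquad\gamma_l=\frac{\theta_l\sqrt D}{35\,u_JA\sqrt{n\log(en)}}.
\]
Then
\[
\frac1T\sum_{t=1}^T\sum_{l=1}^L\theta_l\,\E\|\nabla_lF(X_t)\|\le\frac{\kappa\bigl(210A\sqrt{D\log(eT)}+8S\bigr)}{T^{1/3}}.
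\]
\end{theorem}

Each iteration uses two stochastic gradients, so the complexity is $\widetilde{\mathcal O}(\epsilon^{-3})$. Random-block stochastic gradient descent has the guarantee $\mathcal O(\epsilon^{-4})$ under these hypotheses.

\subsection{The descent inequality is not sufficient}
We now keep the joint hypothesis and drop the two-sided one. Consider
\begin{equation}
\label{eq:onesided}
F(X+V)\le F(X)+\langle\nabla F(X),V\rangle+\frac\lambda2\max_l\|V^{(l)}\|_{\mathrm{op}}^2\qquad(X,V\in\cS).
\end{equation}
This is the spectral upper bound that motivates Muon. It implies the Frobenius descent inequality, which is the only smoothness property used in the $\mathcal O(T^{-1/4})$ analysis of stochastic gradient descent \citep{GhadimiLan2013}.

\begin{theorem}[No vanishing guarantee under the descent inequality]
\label{thm:onesided}
Let $L=3$, with layer shapes $1\times1$, $1\times1$ and $2\times1$. Fix $\lambda,\sigma,D>0$. For every $T$ and every $(\gamma_1,\gamma_2,\gamma_3,\beta_1,\beta_2)$, there is a $C^\infty$ instance satisfying \eqref{eq:onesided}, Assumption~\ref{as:lower}, and Assumption~\ref{as:noise} with $\sigma_l=\sigma$, on which Algorithm~\ref{alg:muon} almost surely has
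\[
\sum_l\|\nabla_lF(X_t)\|\ge\tfrac1{15}\min\{\sigma,\sqrt{\lambda D}\}\qquad\text{for all }t\le T.
\]
\end{theorem}

In this instance the iterates follow a sharp ridge. The gradient across the ridge reverses at every step, so momentum averages it away. Layer-wise normalization then erases what remains.

\section{Discussion}
\label{sec:discussion}

\subsection{Simultaneous updates and learning rates}

\begin{remark}[The logarithm is the gap to the best method]
On $\mathcal C(\lambda,\sigma,D)$, choose one layer uniformly at random and take a stochastic gradient step of size $\eta\le1/\lambda$ in it. The single-layer descent inequality gives
\[
\E F(X_{t+1})\le\E F(X_t)-\frac\eta{2L}\E\|\nabla F(X_t)\|^2+\frac{\lambda\eta^2\sigma^2}2 .
\]
Our stationarity measure is then at most $L(2D/(\eta T)+\lambda\eta\sigma^2)^{1/2}$. Tuning $\eta$ gives the bound of Theorem~\ref{thm:sharp} without the logarithm.

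That order is optimal for unbiased gradient oracles. For $\epsilon'\le c\sqrt{\lambda D}$ and in sufficiently high dimension, every randomized first-order method needs $\Omega(\lambda D\epsilon'^{-2}(1+\sigma^2\epsilon'^{-2}))$ calls to reach expected gradient norm $\epsilon'$ on $\lambda$-smooth functions $\varphi$ with gap $D$ and variance $\sigma^2$ \citep{Arjevani2023}. Apply this to $F(X)=\varphi(\sum_lX^{(l)})$, with layers of equal shape and $\epsilon'=\epsilon/L$.
\end{remark}

\begin{remark}[Learning rates from single-layer curvature]
With $\theta_l=\lambda_l^{-1/2}$, the schedule \eqref{eq:schedule} gives $\gamma_l\propto1/(L\sqrt{\lambda_l})$. For a given horizon, gap and momentum, a layer's rate then depends on the other layers only through their number. These rates remain safe for every coupling compatible with the assumptions.
\end{remark}

\subsection{Local hypotheses and other norms}

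\begin{remark}[Only a sublevel set matters]
Suppose that $F$ is $C^2$ and that its $l$th diagonal Hessian block has norm at most $\lambda_l/5$ only on $\{F-F^*\le2\Gamma\}$, where $\Gamma\ge D$. On this set $\|\nabla_lF\|^2\le4\lambda_l\Gamma/5$, because a descent segment in layer $l$ stays in the set. Let $\chi(0)=0$, and let $\chi'$ equal $1$ on $[0,\Gamma]$, decrease linearly to $0$ on $[\Gamma,2\Gamma]$, and vanish afterwards. Then $\widetilde F=F^*+\chi(F-F^*)$ satisfies \eqref{eq:plain} everywhere.

Apply Theorem~\ref{thm:upper} to $\widetilde F$ with the same additive noise. By Markov's inequality, with probability at least $1-\mathcal B/\Gamma$ that run stays in $\{F-F^*\le\Gamma\}$ and coincides with the run on $F$. Thus \eqref{eq:upper} holds for $F$ with the expectation restricted to this event. One has $\mathcal B\le14D$ whenever the second term in \eqref{eq:rate} is at most the first.
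\end{remark}

\begin{remark}[Exact polar factors and general norms]
Apart from Proposition~\ref{prop:ns}, the proof of Theorem~\ref{thm:upper} uses the Frobenius norm only to sum the noise. It therefore covers exact linear minimization oracles for arbitrary layer norms, with $\ell_J=u_J=1$. One replaces $\sigma_l$ by $\tau_l\sigma_l$, where the dual norm is at most $\tau_l\|\cdot\|$. This gives a guarantee on coupled losses for the layer-wise updates of \citet{Pethick2025} and \citet{Riabinin2025}, with constant parameters. Our negative results also hold for the compact-SVD polar factor, since all momenta in their proofs have rank at most one.
\end{remark}

\subsection{Scope of the lower bounds}
Theorem~\ref{thm:sharp} concerns parameters that are constant during a run, with momentum coefficients shared by the layers. Both negative results start the algorithm on an invariant set, and we do not determine the effect of random initialization. Sharpness is claimed for the class \eqref{eq:plain}. It is not claimed for the dependence on $\kappa$ or on $\mathcal L_1$. When a good joint smoothness constant is available, the bound of \citet{Peng2026} can be smaller than ours. All results assume exact arithmetic and no decoupled weight decay.

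\section{Conclusion}
Practical Muon converges on coupled nonconvex losses without any hypothesis on cross-layer curvature. Single-layer smoothness and lower boundedness give the rate $(\log T/T)^{1/4}$. The corresponding complexity is sharp in the accuracy, noise level, curvature, initial gap and number of layers. The same regularity estimate supports variance reduction. A joint upper bound on the curvature, by contrast, is enough for stochastic gradient descent but not for Muon. It remains open whether random initialization or adaptive step lengths can remove the logarithm while all layers continue to move together.

\appendix

\section{Useful Lemmas}
In this appendix and the next, each layer carries an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_\star$. We assume the hypotheses of Theorem~\ref{thm:cross}. Call $U\in\cS_l$ a \emph{unit direction} if $\|U\|=\sqrt{D/\lambda_l}$. We use the standard fact that a map on a segment is $K$-Lipschitz if its pointwise Lipschitz constant is at most $K$ everywhere.

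\begin{lemma}
\label{lem:line}
Let $U$ be a unit direction and $h(s)=H(X+sU)$. Then $h'$ is locally Lipschitz, $|h''|\le h$ almost everywhere, and $|h'|\le h$. Consequently, for all $X,Y$ and $l$,
\[
\|\nabla_lF(X)\|_\star\le\sqrt{\lambda_lD}\,H(X),\qquad H(Y)\le e^{d(X,Y)}H(X).
\]
\end{lemma}
\begin{proof}
The pointwise Lipschitz constant of $h'$ is at most $\lambda_l\|U\|^2h/D=h$, and $h$ is continuous. This proves the first two claims. It follows that $e^{-s}(h+h')$ is nonincreasing, since its derivative is $e^{-s}(h''-h)$.

Suppose that $h(0)+h'(0)=-c<0$. Then $(e^sh)'\le-ce^{2s}$ for $s\ge0$, which contradicts $h>0$. As $X$ is arbitrary, $h'\ge-h$ everywhere. Replacing $U$ by $-U$ gives $|h'|\le h$. The gradient bound follows by taking the supremum over $U$. The bound on $H(Y)$ follows by changing one layer at a time.
\end{proof}

\begin{lemma}
\label{lem:mixed}
Let $U,V$ be unit directions in two different layers, let $Z\in\cS$, and define
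\[
\mu(s,t)=\frac{H(Z+sU+tV)-H(Z+sU)-H(Z+tV)+H(Z)}{st}.
\]
For $0<t\le s\le1$, we have $|\mu(s,t)|\le16H(Z)\log(e/s)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:line}, $H(Z+sU+tV)\le K:=e^2H(Z)$ on $[0,1]^2$. Fix $t$ and put $\psi(s)=H(Z+sU+tV)-H(Z+sU)$. Then $\psi'$ is $2K$-Lipschitz on $[0,1]$, so
$t\mu(s,t)=\int_0^1\psi'(\vartheta s)\,d\vartheta$
is $K$-Lipschitz in $s$. The same argument applies with the roles of $s$ and $t$ exchanged. On $(0,1]^2$ we obtain
\begin{equation}
\label{eq:mu}
|\mu(s,t)-\mu(s',t)|\le\frac{K|s-s'|}t,\qquad|\mu(s,t)-\mu(s,t')|\le\frac{K|t-t'|}s .
\end{equation}
Thus $r\mapsto\mu(r,r)$ is locally Lipschitz, with derivative at most $2K/r$ in absolute value.

The value $\mu(1,1)$ is a difference of two positive numbers, bounded by $(e^2+1)H(Z)$ and $2eH(Z)$ respectively. Hence $|\mu(1,1)|\le(e^2+1)H(Z)$. Also $|\mu(s,t)-\mu(s,s)|\le K$ for $t\le s$, by \eqref{eq:mu}. Therefore
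\[
|\mu(s,t)|\le\bigl(2e^2+1+2e^2\log(1/s)\bigr)H(Z)\le16H(Z)\log(e/s).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:cross}}
\begin{proof}
Put $t_k=\sqrt{\lambda_k/D}\,\|Y^{(k)}-X^{(k)}\|$ and $s=\sum_kt_k$. We may assume $0<s\le1$. Pass from $X$ to $Y$ one layer at a time, beginning with layer $l$, and call the first intermediate point $X'$. Along this path $H\le eH(X)$. Fix a unit direction $U\in\cS_l$.

Assumption~\ref{as:single} controls the first move:
\[
|\partial_UH(X')-\partial_UH(X)|\le e\,t_lH(X).
\]
For the remaining moves, we replace the derivative by a difference quotient at the scale of the whole displacement,
\[
Q(Z)=\frac{H(Z+sU)-H(Z)}s .
\]
For $Z\in\{X',Y\}$, Lemma~\ref{lem:line} gives $|Q(Z)-\partial_UH(Z)|\le\frac s2eH(Z)\le\frac{e^2}2sH(X)$. A nonzero move in layer $k\ne l$ changes $Q$ by $t_k\mu(s,t_k)$, where $\mu$ is based at the starting point of that move. By Lemma~\ref{lem:mixed}, this change is at most $16e\,t_kH(X)\log(e/s)$ in absolute value. Summing,
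\[
|\partial_UH(Y)-\partial_UH(X)|\le(16e+e^2)H(X)\,\omega(s)\le51H(X)\,\omega(s).
\]
Since $\partial_UH=\langle\nabla_lF,U\rangle/D$, taking the supremum over $U$ proves \eqref{eq:cross}.
\end{proof}

\section{Proofs of the upper bounds}
Write $E_t^{(l)}=N_t^{(l)}-\nabla_lF(X_t)$ and $\bar H=\E\max_{t\le T+1}H(X_t)$. Let $\rho$ be as in Theorem~\ref{thm:upper}. By Proposition~\ref{prop:ns} and the definition of $\rho$,
\begin{equation}
\label{eq:rho}
d(X_t,X_{t+1})\le\rho,\qquad u_J\sum_l\gamma_l\sqrt{\lambda_lD}=D\rho .
\end{equation}
In particular, $1\le\bar H<\infty$ by Lemma~\ref{lem:line}.

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\noindent\textbf{Step 1: Descent and control of the loss level.}
This step requires only $\rho\le1$ and does not depend on how $N_t$ is formed. Proposition~\ref{prop:ns} and $\ell_J\le u_J$ give
\[
\langle\nabla_lF(X_t),\mathrm{NS}(N_t^{(l)})\rangle\ge\ell_J\|N_t^{(l)}\|-u_J\|E_t^{(l)}\|\ge\ell_J\|\nabla_lF(X_t)\|-2u_J\|E_t^{(l)}\|.
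\]
Integrate \eqref{eq:cross} along the segment from $X_t$ to $X_{t+1}$ and use \eqref{eq:rho}. This yields
\[
F(X_{t+1})\le F(X_t)-\ell_J\sum_l\gamma_l\|\nabla_lF(X_t)\|+2u_J\sum_l\gamma_l\|E_t^{(l)}\|+51D\rho\,\omega(\rho)H(X_t).
\]
The last two terms are nonnegative. Telescoping therefore bounds both the left side of \eqref{eq:upper} and $\E\max_t(F(X_t)-F^*)=D(\bar H-1)$ by $D+\mathcal E$, where
\[
\mathcal E=2u_J\sum_{t=1}^T\sum_l\gamma_l\,\E\|E_t^{(l)}\|+51TD\rho\,\omega(\rho)\bar H .
\]
Suppose that $\mathcal E\le B+D\bar H/2$ for some $B$. Then $D(\bar H-1)\le D+\mathcal E$ gives $D\bar H\le4D+2B$. We have shown that
\begin{equation}
\label{eq:absorb}
\mathcal E\le B+D\bar H/2\quad\Longrightarrow\quad D+\mathcal E\le3D+2B .
\end{equation}

\noindent\textbf{Step 2: The tracking-error expansion.}
Unrolling the momentum gives
\begin{equation}
\label{eq:weights}
N_t=\sum_{j=0}^{t-1}w_jG_{t-j},\qquad w_0=1-\beta_1\beta_2,\qquad w_j=\beta_2\delta\beta_1^j\quad(j\ge1).
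\end{equation}
The weights satisfy $\sum_{j\ge0}w_j=1$, $\sum_jjw_j\le1/\delta$ and $\sum_jw_j^2\le w_0^2+\delta\le v^2$. Put $W_t=G_t-\nabla F(X_t)$, and set $X_t=X_1$ for $t\le0$. Since $\sum_{j\ge t}w_j=\beta_2\beta_1^t$,
\[
E_t^{(l)}=-\beta_2\beta_1^t\nabla_lF(X_1)+\sum_{j=0}^{t-1}w_jW_{t-j}^{(l)}+\sum_{j\ge1}w_j\bigl(\nabla_lF(X_{t-j})-\nabla_lF(X_t)\bigr).
\]

\noindent\textbf{Step 3: Initialization, noise, and drift.}
By Lemma~\ref{lem:line} and $H(X_1)\le2$, the norms of the first term sum over $t$ to at most $2\sqrt{\lambda_lD}/\delta$. The second term is a sum of martingale differences, so its expected norm is at most $v\sigma_l$.

For the third term, let $m=\lceil1/\delta\rceil\le2/\delta$. Two iterates at most $m$ steps apart are at distance at most $m\rho\le z\le1$. Split the path from $X_{t-j}$ to $X_t$ into $\lceil j/m\rceil\le1+j\delta$ such pieces, and apply Theorem~\ref{thm:cross} to each. Since $\sum_{j\ge1}w_j(1+j\delta)\le2$, the expected norm of the third term is at most $102\sqrt{\lambda_lD}\,\omega(z)\bar H$.

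\noindent\textbf{Step 4: Absorption.}
By \eqref{eq:rho} and $\omega(\rho)\le\omega(z)$,
\[
\mathcal E\le\frac{4D\rho}\delta+2u_JTv\sum_l\gamma_l\sigma_l+255\,TD\rho\,\omega(z)\bar H .
\]
The first term equals $2Dz\le2D$. Since $\rho=\delta z/2$, the last term is at most $D\bar H/2$ by hypothesis. Applying \eqref{eq:absorb} with $B=2D+2u_JTv\sum_l\gamma_l\sigma_l$ proves both claims.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
For $n\ge1$, let $z_n=1/(35\sqrt{n\log(en)})$. Since $1\le\log(en)\le n$, we have $\log(e/z_n)\le(1+\log35)\log(en)$. Hence
\begin{equation}
\label{eq:zn}
255\,n\,z_n\,\omega(z_n)\le\frac{255(1+\log35)}{35^2}<1 .
\end{equation}
The schedule \eqref{eq:schedule} gives $z=z_n$, $T\delta=n$ and $v\le3\sqrt\delta$. Theorem~\ref{thm:upper} therefore applies. Dividing \eqref{eq:upper} by $\ell_JT\gamma_l/\theta_l$, which does not depend on $l$, gives \eqref{eq:rate}.

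Let $x=\kappa^2A^2D/\epsilon^2\ge1$. For a large universal $C'$, the choice $n=C'x\log(e+x)$ makes the first term of \eqref{eq:rate} at most $\epsilon/2$. If $T\ge n\max\{1,576\kappa^2S^2/\epsilon^2\}$, this $n$ is admissible and the second term is also at most $\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vr}}
\begin{proof}
Averaging over $\xi$ shows that $F$ satisfies \eqref{eq:plain}. The parameters give $\rho=z_n\le1$, so Step~1 above applies. We have $E_1=W_1$ and
\[
E_t=\beta_1E_{t-1}+\delta W_t+\beta_1Z_t\qquad(t\ge2),
\]
where $Z_t$ is $\nabla f(X_t;\xi_t)-\nabla f(X_{t-1};\xi_t)$ minus its conditional mean.

Put $k=1+f(X_t;\xi_t)/D$. Condition \eqref{eq:plain} implies Assumption~\ref{as:single} for every value of $D$. We may thus apply Theorem~\ref{thm:cross} to $f(\cdot;\xi_t)$, with lower bound $0$, base point $X_t$, and $kD$ in place of $D$. The distance is then at most $\rho/\sqrt k$, and the loss factor is at most $2$. Hence
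\[
\|\nabla_lf(X_t;\xi_t)-\nabla_lf(X_{t-1};\xi_t)\|\le102\sqrt{\lambda_lD}\,\rho\log\frac{e\sqrt k}\rho\le102\sqrt{\lambda_lD}\,\omega(\rho)\sqrt k .
\]
The conditional mean of $k$ is $H(X_t)$, so $\E\|Z_t^{(l)}\|^2\le102^2\lambda_lD\,\omega(\rho)^2\bar H$. Both $W_t$ and $Z_t$ are martingale differences. Unrolling the recursion and using $\sqrt{\bar H}\le\bar H$ gives
\[
\E\|E_t^{(l)}\|\le\bigl(\beta_1^{t-1}+\sqrt\delta\bigr)\sigma_l+102\sqrt{\lambda_lD/\delta}\;\omega(\rho)\bar H .
\]
With $\delta=T^{-2/3}$, it follows that
\[
\mathcal E\le4u_JT^{2/3}\sum_l\gamma_l\sigma_l+255\,T^{4/3}D\rho\,\omega(\rho)\bar H .
\]
By \eqref{eq:zn} with $n=2T^{4/3}$, the last term is at most $D\bar H/2$. Now \eqref{eq:absorb} bounds the weighted average gradient norm by
\[
\kappa\Bigl(\frac{3A\sqrt D}{Tz_n}+\frac{8S}{T^{1/3}}\Bigr).
\]
The inequality $\log(en)\le2\log(eT)$ completes the proof.
\end{proof}

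\section{Proof of Theorem~\ref{thm:sharp}}
The upper bound is Corollary~\ref{cor:rate} with $\theta_l=1$. For the lower bound we use one instance against short steps and another against long steps, as in \citet{Zhang2020}. Hiding the gradient in rare samples is also a known device \citep{Arjevani2023}. Here its role is to make the momentum monotone in time for every $(\beta_1,\beta_2)$.

\begin{proof}
Fix the hyperparameters and put $a=73\epsilon/L$. The restriction on $\epsilon$ gives $\lambda D/a^2\ge1400$.

\medskip\noindent\textbf{Step 1: Reduction to a scalar recursion.}
Split the layers into two groups $I,I'$, each of size at least $L/3$. Name them so that $c:=\sum_I\gamma_l/\sum_{I'}\gamma_l\le1$, and define
\[
x=\sum_{l\in I}X_{11}^{(l)},\qquad x'=c\sum_{l\in I'}X_{11}^{(l)} .
\]
We use sample losses of the form
\[
f(X;\zeta)=\varphi(x,x')+2\zeta\,\Psi\bigl((x+x')/2\bigr),
\]
where $\varphi$ is smooth and symmetric and $\E\zeta=0$. Such an instance belongs to $\mathcal C(\lambda,\sigma,D)$ if $|\partial_x^2\varphi|\le\lambda$, the initial gap is at most $D$, and $\E\zeta^2\cdot\sup|\Psi'|^2\le\sigma^2$.

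Write $g(y)=\partial_x\varphi(y,y)$. When $x=x'=y$, each layer's stochastic gradient is a fixed positive multiple of $Ge_1e_1^\top$, where $G=g(y)+\zeta\Psi'(y)$. Let $M_t,N_t$ now denote the scalar momenta formed from these values. We have $\mathrm{NS}(Ne_1e_1^\top)=\phi_J(1)\sign(N)e_1e_1^\top$. A run that starts with $x=x'$ therefore keeps $x=x'=y_t$, and
\begin{equation}
\label{eq:scalar}
y_{t+1}=y_t-\gamma\sign(N_t),\qquad\gamma:=\phi_J(1)\sum_{l\in I}\gamma_l>0 .
\end{equation}
Moreover, $\sum_l\|\nabla_lF(X_t)\|\ge(L/3)|g(y_t)|$. To show that accuracy $\epsilon$ is missed, it suffices to find an instance with
\begin{equation}
\label{eq:goal}
\frac1T\sum_{t=1}^T\E|g(y_t)|\ge\frac a{24}.
\end{equation}

\noindent\textbf{Step 2: A ramp excludes short steps.}
Take $\Psi=0$, $y_1=0$ and
\[
\varphi(x,x')=\frac D2\log\bigl(1+e^{1+4a(x+x')/D}\bigr).
\]
Then $\varphi\ge0$, $\varphi(0,0)\le D$ and $|\partial_x^2\varphi|\le2a^2/D\le\lambda$. Also $g(y)\ge a$ for $y\ge-D/(8a)$. Hence \eqref{eq:goal} holds if $T\gamma\le D/(8a)$. From now on we assume
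\begin{equation}
\label{eq:long}
T\gamma>\frac D{8a}.
\end{equation}

\noindent\textbf{Step 3: A logarithmically narrow well.}
Define $\eta\in(0,1)$ by $\omega(\eta)=a\sqrt{84/(\lambda D)}$. With $R=x^2+x'^2$, set
\[
\psi(R)=\log\frac{1+R}{\eta^2+R},\qquad\varphi_0(x,x')=2R+2xx'\psi(R).
\]
Direct computation gives
\[
0\le\psi\le2\log(1/\eta),\qquad R\psi\le1,\qquad-1\le R\psi'\le0,\qquad0\le R^2\psi''\le1 .
\]
Since $2|xx'|\le R$, we obtain $\varphi_0\ge-1$, $\varphi_0(\eta,\eta)\le5$ and
\[
|\partial_x^2\varphi_0|=|4+12xx'\psi'+8x^3x'\psi''|\le14 .
\]
On the diagonal, $g_0(y):=\partial_x\varphi_0(y,y)=2y(2+\psi+R\psi')$ with $R=2y^2$. Thus
\[
2|y|(1+\psi)\le|g_0(y)|\le4|y|\log(e/\eta).
\]
For $\eta\le|y|\le1$ we have $\psi\ge-\log(3y^2)$, and so $2(1+\psi)\ge2+\psi/2\ge\log(e/|y|)$. This gives $|g_0(y)|\ge\omega(|y|)\ge\omega(\eta)$. For $|y|\ge1$ we have $|g_0(y)|\ge2\ge\omega(\eta)$.

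Now rescale:
\[
\alpha=\sqrt{\frac{3\lambda}{7D}},\qquad\varphi(x,x')=\frac D6\varphi_0(\alpha x,\alpha x'),\qquad y_1=h:=\frac\eta\alpha .
\]
Then $|\partial_x^2\varphi|\le\lambda$ and the initial gap is at most $D$. Since $D\alpha\,\omega(\eta)/6=a$,
\begin{equation}
\label{eq:well}
|g(y)|\ge a\quad\text{for }|y|\ge h,\qquad|g(y)|\le16a\quad\text{for }|y|\le4h .
\end{equation}
Using $\eta\le\omega(\eta)$ and $\lambda D/a^2\ge1400$, we also get
\begin{equation}
\label{eq:width}
\frac D{ah}=\frac{\lambda D}{14a^2}\log\frac e\eta\ge\max\Bigl\{96,\ \frac{\lambda D}{56a^2}\log\frac{\lambda D}{a^2}\Bigr\}.
\end{equation}
It remains to prove \eqref{eq:goal} for every horizon satisfying
\begin{equation}
\label{eq:horizon}
T\le\frac D{16ah}\max\Bigl\{1,\frac{\sigma^2}{3468a^2}\Bigr\}.
\end{equation}
Indeed, by \eqref{eq:width} and $a=73\epsilon/L$, the right side is at least a universal multiple of the expression in the theorem.

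\medskip\noindent\textbf{Step 4: The choice of noise.}
If $\gamma\ge2h$, take $\Psi=0$. By \eqref{eq:scalar}, $y_t\in h+\gamma\mathbb Z$, and this lattice misses $(-h,h)$. Then \eqref{eq:goal} follows from \eqref{eq:well}.

Suppose that $\gamma<2h$. By \eqref{eq:long}, $T>D/(16ah)$, so the maximum in \eqref{eq:horizon} is its second entry. Put $m=\lceil h/\gamma\rceil\le2h/\gamma$ and $r=m\gamma\in[h,2h]$. Then \eqref{eq:long}, \eqref{eq:width} and \eqref{eq:horizon} give
\[
m<\frac{16ahT}D\le\frac{\sigma^2}{3468a^2},\qquad T>\frac{12h}\gamma\ge6m .
\]
Let $p=1/(12m)$. Let $\zeta=-1$ with probability $1-p$, and $\zeta=(1-p)/p$ otherwise. Define $\Psi'(y)$ to be $a$ plus the projection of $g(y)$ onto $[-16a,16a]$. Then $\E\zeta=0$ and
\[
\E\zeta^2\cdot\sup|\Psi'|^2\le12m(17a)^2=3468\,ma^2\le\sigma^2 .
\]
By \eqref{eq:well}, $G_t=-a$ whenever $\zeta_t=-1$ and $|y_t|\le2r$.

\medskip\noindent\textbf{Step 5: The iterates cannot remain in the well.}
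Consider a window of $6m$ consecutive times at which $\zeta_t=-1$. We claim that $|y_t|\ge r$ for at least $m$ of them. This is immediate if it holds at each of the first $m$ times. Otherwise choose $t_0$ among those times with $|y_{t_0}|<r$, and consider the $5m$ times starting at $t_0$.

If $|y_t|>2r$ at one of these times, then the path has visited every point of $h+\gamma\mathbb Z$ in $[r,2r]$ or in $[-2r,-r]$. There are at least $m$ such points, which proves the claim in this case.

Otherwise $G_t=-a$ at all $5m$ times, and
\[
N_t=-a+\beta_2(M_{t_0}+a)\beta_1^{t-t_0},
\]
with the convention $0^0=1$. This sequence is positive on a possibly empty initial segment, then vanishes at most once, and is negative afterwards. By \eqref{eq:scalar}, the $5m$ iterates split into a strictly decreasing run and a strictly increasing run, each with spacing $\gamma$. Each run has at most $2m$ points in $(-r,r)$. At least $m$ iterates lie outside this interval, and the claim follows.

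A given window has $\zeta_t=-1$ throughout with probability $(1-p)^{6m}\ge1/2$. There are $\lfloor T/(6m)\rfloor\ge T/(12m)$ disjoint windows. The expected number of times with $|y_t|\ge r\ge h$ is therefore at least $T/24$. Together with \eqref{eq:well}, this proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:onesided}}
Without momentum, correlated noise can confine sign descent to a line \citep{Karimireddy2019}. We arrange such a confinement for arbitrary momentum coefficients. The third layer records the noise history, so that an oracle depending only on the current point can react to it.

\begin{proof}
Put $a=\min\{\sigma,\sqrt{\lambda D}\}/15$. By symmetry, assume that $\gamma_1\le\gamma_2$. We work in the coordinates
\[
x=X^{(1)},\qquad x'=(\gamma_1/\gamma_2)X^{(2)},\qquad Y=X^{(3)}\in\R^2 .
\]
The map $\mathrm{NS}$ is unchanged by positive scaling of its input. Hence $x$ and $x'$ both move by $\gamma_1\phi_J(1)$ against the signs of their momenta. Variance and curvature bounds in these coordinates imply the same bounds in the original ones. Let the samples $\zeta_t$ be independent uniform signs, and start at the origin.

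\medskip\noindent\textbf{Step 1: The tree of trajectories.}
A node at time $t\le T$ is a history $\nu=(\zeta_1,\dots,\zeta_{t-1})$. We process the nodes in order of time. At the point $X_\nu$ reached by the algorithm, we prescribe the stochastic gradient
\begin{equation}
\label{eq:prescribed}
(-1)^t(a,-a,0)+\zeta_tB_\nu,\qquad B_\nu=(b_\nu,b_\nu,\eta_\nu).
\end{equation}
By \eqref{eq:weights}, the first two components of $N_t$ are then
\[
P_\nu+w_0\zeta_tb_\nu\pm R_t,\qquad R_t=a\sum_{j=0}^{t-1}(-1)^{t-j}w_j,
\]
where $P_\nu$ is determined by the earlier choices. The weights are nonnegative and nonincreasing, with $w_0>0$. Hence $|R_t|\le w_0a$. Choose $b_\nu=0$ if $|P_\nu|>w_0a$, and $b_\nu=3a$ otherwise. In both cases $|P_\nu+w_0\zeta_tb_\nu|>|R_t|$ for either value of $\zeta_t$. The two momenta thus have the same sign, and $x=x'$ at every node.

The third component of $N_t$ has the form $P'_\nu+w_0\zeta_t\eta_\nu$. When it is nonzero, $Y$ moves a fixed distance against its direction. Outside a finite union of lines in the $\eta_\nu$-plane, the two resulting values of $Y$ differ from each other and from all values already constructed. Choose such an $\eta_\nu$ with $\|\eta_\nu\|\le a$. Then the points $Y_\nu$ are pairwise distinct, and $\|B_\nu\|\le5a$.

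\medskip\noindent\textbf{Step 2: The objective.}
Choose a smooth, compactly supported function $s:\R^2\to[-1,1]$ that equals $(-1)^t$ near $Y_\nu$ for each node $\nu$ at time $t$. For $\tau>0$, set
\[
k(w)=\sqrt{w^2+3\tau^2},\qquad F=\frac\lambda{16}(x-x')^2-2a\,k\bigl(x-x'-\tau s(Y)\bigr).
\]
At a node we have $x=x'$, $\nabla s=0$ and $k'(-\tau s)=-s/2$. Hence $\nabla F(X_\nu)=(-1)^t(a,-a,0)$.

The function $k$ is convex and $|k'|\le1$. The second derivative of $F$ in a direction $(V_x,V_{x'},V_Y)$ is therefore at most
\[
\frac\lambda8(V_x-V_{x'})^2+2a\tau\sup\|\nabla^2s\|_{\mathrm{op}}\,\|V_Y\|^2 .
\]
For small $\tau$ this is at most $\lambda\max\{V_x^2,V_{x'}^2,\|V_Y\|^2\}$, which gives \eqref{eq:onesided}. Also $F(0)\le0$ and $F\ge-16a^2/\lambda-6a\tau$. The initial gap is thus at most $D$ for small $\tau$.

\medskip\noindent\textbf{Step 3: The sample losses.}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near zero and to $0$ on $[1,\infty)$, with $|\chi'|\le2$. Take $r>0$ so small that the closed balls of radius $r$ about the nodes are disjoint. Define
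\[
\Psi(X)=\sum_\nu\langle B_\nu,X-X_\nu\rangle\,\chi\bigl(\|X-X_\nu\|/r\bigr),\qquad f(X;\zeta)=F(X)+\zeta\Psi(X).
\]
Then $\nabla\Psi(X_\nu)=B_\nu$, and $\|\nabla\Psi\|\le3\max_\nu\|B_\nu\|\le15a\le\sigma$ everywhere. The oracle satisfies Assumption~\ref{as:noise} and returns \eqref{eq:prescribed} at every node. By induction, the algorithm follows the tree. Consequently $\|\nabla_1F(X_t)\|=a$ for all $t\le T$.
\end{proof}

\end{document}
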